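# Polynomial-Time Verification of Almost-Sure Objectives in Plane String Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string diagram that reuses its subterms can denote an MDP of exponential size, and verifying almost-sure Büchi objectives on such diagrams is PSPACE-hard. We show that this hardness depends on crossing wires. Call a diagram *plane* if the state graph of each leaf can be drawn in a disc without crossings, with its entrances and exits in order on the boundary. Let $N$ be the size of the diagram, where each distinct subterm is listed once together with its entrances and exits. For plane diagrams with any number of exits, we decide (1) almost-sure parity objectives with $d$ priorities in turn-based stochastic games in time $N^{O(d)}$, and (2) almost-sure Rabin objectives in MDPs, which include Büchi and all parity objectives, in time $N^{O(1)}$. A single non-plane leaf, the swap of two wires, restores PSPACE-hardness. For Büchi objectives we also show that an MDP with $k$ exits whose graph of states and actions is plane has a summary of $O(k^5)$ bits per entrance, whatever its size. Without planarity, exponentially many bits are needed.

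## 1 Introduction

Large Markov decision processes (MDPs) are often assembled from a few building blocks that are used many times. String diagrams [2] record this structure. The building blocks have entrances and exits, and they are combined by sequential composition, sum and trace. When equal subterms are written only once, a short diagram can denote a *monolithic MDP* with exponentially many states. Ideally, a compositional algorithm would run in time polynomial in the short description.

For almost-sure Büchi objectives, van der Vegt, Watanabe, Hasuo and Junges [1] gave two algorithms, each of which achieves part of this goal. Their bottom-up algorithm treats each distinct subterm once, but it enumerates sets of exits and is exponential in the number of exits. Their refinement algorithm needs no enumeration, but it keeps data for every *occurrence* of a leaf, so it is polynomial only in the unshared term. No algorithm has both advantages on all diagrams unless P = PSPACE, by a classical hardness result for hierarchical graphs [5].

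The three operations of [1], however, never make two wires cross. Any crossing has to come from a leaf, and many leaves have none. An example is a room of a four-neighbour grid world with doors in its outer wall. This paper shows that for such *plane* diagrams both advantages can be had at once. The result goes well beyond Büchi objectives: it covers all Rabin objectives in MDPs, and stochastic parity games with any fixed number of priorities.

Planarity does not make the number of relevant exit sets small, so we cannot tabulate them all. We store *regions*, the connected parts of winning sets, in a shared data structure, and we tabulate only those obtained by forbidding at most two intervals of exits. Our key theorem says that every other region is built from pieces of the tabulated ones and a few new pieces. The reason is that a new piece must border three disjoint losing areas, and Euler's formula leaves room for few such pieces. A region with a short description is again a plane hierarchical game, which allows a recursion on the number of priorities.

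Our contributions are the following.

- A sharing theorem for regions of plane games (Thm. 1).
- A characterization of the proper exit sets of [1] for plane MDP graphs, which yields summaries of polynomial size (Thm. 2).
- Algorithms for plane diagrams that run in time $N^{O(d)}$ for stochastic parity games and $N^{O(1)}$ for Rabin MDPs (Thm. 3).

For contrast, Prop. 2 states the known hardness in a form that uses only one non-plane leaf.

## 2 Preliminaries

We use a game model in which planarity constrains only which states are adjacent. It does not constrain the actions available in a state.

**Definition 1 (open game).** An *open game* consists of a finite undirected graph on a vertex set $V$, called the *skeleton*, disjoint sets of *entrances* and *exits*, together called *ports*, and a *rule* for each vertex that is not an exit. The set of exits is $O$. The rule of $u$ is a finite rooted acyclic graph of *positions*. Each inner position belongs to Eve, Adam or chance. Each final position is an *outcome*: $\top$, $\bot$, or a pair $\langle u',c\rangle$, where $c$ is a colour and $u'$ is $u$ or a neighbour of $u$. The game is an *MDP* if no position belongs to Adam.

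A play at $u$ descends from the root of the rule of $u$, with the owner of each position choosing a successor. Chance chooses uniformly; for our objectives, other positive probabilities give the same answers. The outcome $\langle u',c\rangle$ emits $c$ and moves the play to $u'$. Eve wins at $\top$ and at an exit, and she loses at $\bot$. Strategies are deterministic and may use memory. Randomization is well known not to help for the objectives below.

Infinite plays are decided by one of two objectives.

- *Parity with $d$ priorities.* The colours are $1,\dots,d$, and the largest one emitted infinitely often must be even. Büchi is the case $d=2$.
- *Rabin.* A list of pairs $(F_j,G_j)$ of colour sets is given. For some $j$, colours of $F_j$ must occur finitely often and colours of $G_j$ infinitely often.

Both objectives are independent of finite prefixes. The words *connected* and *component* always refer to induced subgraphs of the relevant skeleton.

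**Definition 2 (dominion).** A set $D\subseteq V$ is a *dominion* if, from each of its vertices, Eve has a strategy that never leaves $D$ and wins with probability one against every strategy of Adam. For $S\subseteq O$, let $W(S)$ be the set of vertices from which Eve wins almost surely when the exits in $S$ are declared losing.

### 2.1 Compositional Games

**Definition 3 (hierarchy).** A *hierarchy* is a list of *definitions*, each denoting an open game. A *leaf* is an explicitly given open game. A *composite* $X$ lists some earlier definitions, possibly with repetition, as its *children*, and takes disjoint copies of them. Each exit of a child is treated in one of three ways:

- it is *linked* to an entrance of a child, possibly of the same child;
- it is *sealed*, that is, given the rule $\top$ or $\bot$;
- it remains an exit of $X$.

A link adds an edge to the skeleton, and the play follows it without emitting a colour. The entrances of $X$ are some of the entrances of its children.

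We write $V_X$, $O_X$ and $W_X$ for the objects of $X$. The *visible* vertices of a leaf are all its vertices, and those of a composite are the ports of its children. We delete children without ports, since they affect no visible vertex.

The *size* $N$ is the total length of the definitions and the objective, with all ports listed explicitly. The *width* $w\ge2$ bounds the size of each leaf and the number of visible vertices of each definition. The *height* $h$ is the number of definitions in a longest chain of children. Both are at most $N$.

**Definition 4 (plane).** A hierarchy is *plane* if every definition comes with a cyclic order of its ports, and its skeleton can be drawn in a disc without crossings, with the ports on the boundary in that order.

The only topological facts we need are Euler's formula and the following consequence of the Jordan curve theorem.

> (×) If distinct ports $a,b,c,e$ occur in this cyclic order, then every connected set containing $a$ and $c$ meets every connected set containing $b$ and $e$.

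A string diagram of [1] is a hierarchy with one definition per distinct subterm. (We join matching ends by a link instead of identifying them, which changes no winner.) Suppose that each leaf is drawn without crossings in a box, with its entrances in order down the left side and its exits down the right side. Then the hierarchy is plane. Sequential composition places boxes side by side, sum stacks them, and trace leads the lowest exit underneath the box to the lowest entrance.

> **Main Problem Statement:** Given a plane hierarchy, a definition $X$ in it and a set $S\subseteq O_X$, which visible vertices of $X$ belong to $W_X(S)$?

The question studied in [1] is the case of an MDP, a Büchi objective and $S=O_X$.

**Lemma 1 (dominions).**

(a) $W(S)$ is the largest dominion disjoint from $S$.

(b) If $D,D'$ are dominions and $K$ is a component of $D'\setminus D$, then $D\cup K$ is a dominion. In particular, components and unions of dominions are dominions.

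(c) If $D$ is a dominion of $X$ and $Y$ is a child of $X$, then $D\cap V_Y$ is a dominion of $Y$.

Proofs that do not follow their statements are in the appendix.

## 3 Compositional Regions

In this section we fix a definition $X$ of a plane hierarchy and a port $v$ of $X$. We first study how winning sets react when exits are forbidden, and then bound the cost of representing them.

### 3.1 Local Regions

**Definition 5 (region).** For $S\subseteq O_X$, the *region* $C_X(v,S)$ is the component of $v$ in $W_X(S)$. It is empty if $v\notin W_X(S)$.

We abbreviate it to $C(S)$ and assume $v\notin S$. By Lem. 1, $C(S)$ is the largest connected dominion that contains $v$ and avoids $S$, if there is one. Hence $C(S)$ shrinks as $S$ grows, and

$$C(S\cup\{t\})=C(S)\quad\text{for every exit }t\notin C(S).\tag{1}$$

Whatever is lost by forbidding $S$ is attached to $S$.

**Lemma 2 (attachment).** Let $D\supseteq C(S)$ be a connected dominion containing $v$. Then every component of $D\setminus C(S)$ meets $S$.

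Order the exits other than $v$ linearly, by walking around the disc from $v$. The *blocks* of $S$ are the maximal intervals of this order that are contained in $S$. Between any two blocks lies an exit outside $S$.

**Definition 6 (saturated set, candidate).** The set $S$ is *saturated* if every exit outside $S\cup\{v\}$ belongs to $C(J\cup J')$, for all blocks $J,J'$ of $S$, equal or not.

Let $S$ be saturated with at least two blocks, so that all these regions contain $v$. For a set $\mathcal K$ of blocks, the *candidate* $Z(\mathcal K)$ is the component of $v$ in
$$C(\emptyset)\cap\bigcap_{J\in\mathcal K}C(J).$$
We call $\mathcal K$ *critical* if $Z(\mathcal K)$ is not a dominion, but $Z(\mathcal K\setminus\{J\})$ is one for every $J\in\mathcal K$.

A candidate assumes that the blocks do their damage independently. The next lemma shows that when this assumption fails, we learn of a further exit that may be forbidden.

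**Lemma 3 (candidates).** Let $S$ be saturated with at least two blocks, and let $\mathcal K$ be a set of its blocks.

(a) $C(\bigcup\mathcal K)\subseteq Z(\mathcal K)$, with equality iff $Z(\mathcal K)$ is a dominion.

(b) If $\mathcal K$ is critical, then $|\mathcal K|\ge2$, and no exit between two blocks of $\mathcal K$ belongs to $C(\bigcup\mathcal K)$.

(c) $Z(\{J,J'\})=C(J\cup J')$ for all blocks $J,J'$.

### 3.2 Sharing between Regions

A region may have exponentially many vertices. We represent it by cutting it along the hierarchy into connected sets.

**Definition 7 (piece).** A *piece* of a definition is a connected set of its vertices that contains a port. The *parts* of a piece $P$ of a composite are, for each child $Y$, the components of $P\cap V_Y$ in the skeleton of $Y$. The *descendants* of $P$ are $P$, its parts, their parts, and so on.

A part $K$ is a piece of its child. Either $K=P$, or some link joins $K$ to $P\setminus K$, and in both cases $K$ contains a port of the child. Descendants that are the same subset of the same definition are regarded as equal, even when they lie in different copies of it.

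An *occurrence* at depth $j$ is a copy of a definition reached from $X$ by passing $j$ times to a child. Occurrences at the same depth are disjoint. The descendants of $P$ are exactly the components of $P$ in the skeletons of the occurrences.

**Theorem 1 (sharing).** Let $S$ be saturated with at least two blocks, and let $\mathcal K$ be a nonempty set of its blocks. Then all but at most $wh$ descendants of $Z(\mathcal K)$ are descendants of a region $C(J\cup J')$ with $J,J'\in\mathcal K$.

*Proof.* For $J\in\mathcal K$ put $\Lambda_J=C(\emptyset)\setminus C(J)$. By Lem. 2, each component of $\Lambda_J$ meets $J$.

The sets $\Lambda_J$ are pairwise disjoint. A common vertex of $\Lambda_J$ and $\Lambda_{J'}$ would give a connected set that meets $J$ and $J'$ and avoids $C(J\cup J')$. By saturation, $C(J\cup J')$ joins $v$ to an exit between $J$ and $J'$. This contradicts (×).

Let $P$ be a component of $Z(\mathcal K)$ in an occurrence $\alpha$. Call $P$ *branching* if, in the skeleton of $X$, it has neighbours in at least three of the sets $\Lambda_J$.

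Suppose that $P$ is not branching. Choose $J,J'\in\mathcal K$ such that $P$ has no neighbour in any other $\Lambda_{J''}$. By Lem. 3(c),
$$P\subseteq Z(\{J,J'\})=C(J\cup J').$$
Let $x\in C(J\cup J')$ be a neighbour of $P$ in the skeleton of $\alpha$. Then $x$ lies in $C(\emptyset)$ and in no $\Lambda_{J''}$ with $J''\in\mathcal K$. Since $x$ is adjacent to $Z(\mathcal K)$, it belongs to $Z(\mathcal K)$, and hence to $P$. So $P$ is a component of $C(J\cup J')$ in $\alpha$, that is, a descendant of this region.

It remains to count the branching pieces. Suppose that there are $b\ge1$ of them at some depth, and let $r=|\mathcal K|$. They are disjoint from each other and from all $\Lambda_J$. Outside the disc, add for each $J\in\mathcal K$ a vertex $z_J$ adjacent to the exits in $J$. Add one more vertex $z$ adjacent to all $z_J$. The graph stays planar, because the blocks are disjoint intervals.

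Now contract each branching piece and each of the connected sets $\Lambda_J\cup\{z_J\}$. The result contains a simple bipartite planar graph with $z$ and the $b$ pieces on one side, $r$ vertices on the other side, and at least $3b+r$ edges. Euler's formula gives
$$3b+r\le 2(b+1+r)-4,$$
so $b\le r-2\le w$. There are at most $h$ depths. ∎

### 3.3 Local Solutions of Plane MDP Graphs

In the setting of [1] we can say more, and obtain a summary whose size depends only on the number of exits. This subsection is not needed for Sect. 4.

An *MDP graph* is a directed graph of player vertices and probabilistic vertices, with a set $B$ of Büchi vertices. Exits have no successors, and probabilistic vertices have at least one. We view it as an open game whose skeleton is the underlying undirected graph and whose rules are single choices of a successor. Thus the probabilistic vertices must now be part of the plane drawing.

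For an entrance $v$, let $R(S)$ be the set of vertices reachable from $v$ by directed paths within $W(S)$. The *maximum effect* of [1, Sect. 4.2] for the allowed exits $O\setminus S$ is
$$\langle\, R(S)\cap O,\ \ R(S)\cap B\neq\emptyset\,\rangle.$$
Maximum effects are all that the refinement algorithm of [1] asks of a leaf. A nonempty set $T\subseteq O$ is a *proper exit set* iff $R(O\setminus T)\cap O=T$.

**Theorem 2 (two blocks suffice).** Consider a plane MDP graph with $k$ exits, a Büchi objective and an entrance $v$.

(a) A nonempty $T\subseteq O$ is a proper exit set iff $T\subseteq R(J\cup J')$ whenever each of $J,J'$ is empty or a block of $O\setminus T$.

(b) There is a string of $O(k^5)$ bits from which each maximum effect for $v$ can be computed in time $k^{O(1)}$.

For general MDP graphs with $k\ge2$ exits, the maximum effects for one entrance require $\Omega(2^k/\sqrt k)$ bits in the worst case.

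## 4 Region Refinement Algorithm

We state the main result first and then develop the algorithm.

**Theorem 3 (main theorem).** For plane hierarchies of size $N$, the main problem can be solved deterministically

1. in time $N^{O(d)}$ for stochastic games with a parity objective with $d$ priorities;
2. in time $N^{O(1)}$ for MDPs with a Rabin objective, and hence with any parity objective.

With $d=1$ and no chance positions, part 1 puts alternating reachability and monotone circuit value for plane hierarchies in P.

### 4.1 Store and Tables

The algorithm keeps a *store* of pieces that is closed under taking parts. A piece of a leaf is stored as a vertex set, and a piece of a composite as a sorted list of pointers to its parts in each child. This representation is canonical, so no piece is stored twice. Each piece also records the ports it contains.

**Lemma 4 (intersection).** Given stored pieces $P,Q$ of one definition with a common port $v$, the component of $v$ in $P\cap Q$ can be computed in time polynomial in $w$ and the size of the store.

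At composites, the objective enters the algorithm through a single subroutine.

**Definition 8 (assembly, filter).** An *assembly* of a composite $X$ is a set $U\subseteq V_X$ such that, for each child $Y$, every component of $U\cap V_Y$ is a stored piece and a dominion of $Y$. A *filter* takes an assembly $U$. It either confirms that $U$ is a dominion of $X$, or returns an exit $e\in U$ of a child that lies in no dominion of $X$ contained in $U$.

Whenever a piece enters the store, we record whether it is a dominion. For a leaf, we solve an explicit game. For a composite, the answer is no if some part is not a dominion, by Lem. 1. Otherwise the piece is an assembly, and the filter decides.

The *table* of $X$ holds $C_X(v,S)$ for every port $v$ and every $S\not\ni v$ with at most two blocks. It has $O(w^5)$ entries. The first procedure recovers all other regions from it.

**Query$(X,v,S)$.** If $v\in S$, return $\emptyset$. Otherwise, repeatedly execute the first step that applies.

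1. If $S$ has at most two blocks, return the table entry.
2. If $S$ is not saturated, add to $S$ an exit outside $S\cup\{v\}$ that is missing from $C(J\cup J')$ for some blocks $J,J'$.
3. Let $\mathcal K$ be the set of all blocks. If $Z(\mathcal K)$ is a dominion, return it.
4. Delete blocks from $\mathcal K$ one at a time, keeping $Z(\mathcal K)$ a non-dominion, until $\mathcal K$ is critical. Add to $S$ an exit outside $S$ that lies between two blocks of $\mathcal K$.

The second procedure solves a composite from the tables of its children. It is the refinement loop of [1], applied to one level of the hierarchy.

**Compose$(X,S)$.** Set $S':=S$, viewed as a set of exits of children, and repeat the following.

1. Let $U$ be the union of Query$(Y,q,S'\cap O_Y)$ over all children $Y$ and all ports $q$ of $Y$.
2. Apply the filter to $U$. If it returns an exit, add that exit to $S'$. Otherwise return $U$.

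**Lemma 5 (correctness).** Each procedure stops within $w+1$ rounds. Query returns $C_X(v,S)$. Compose returns the union of the components of $W_X(S)$ that contain a visible vertex.

We *process* the definitions in order. Processing $X$ means filling its table and solving the main problem for $X$ and one given set $S$. For a leaf we do this explicitly, and for a composite we use Compose. By Thm. 1, this adds little to the store, however large the store already is.

**Proposition 1 (cost).** Processing one definition adds $(wh)^{O(1)}$ pieces to the store, makes $(wh)^{O(1)}$ filter calls, and solves $(wh)^{O(1)}$ explicit games of size $O(w)$. The remaining work is polynomial in $w$, $h$ and the size of the store. The exponents are absolute constants.

### 4.2 Filters

For a set $U\subseteq V_X$, let $X[U]$ be the game obtained by deleting all other vertices and replacing each move to a deleted vertex by $\bot$. Its ports are the ports of $X$ in $U$.

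If $U$ is a stored piece or an assembly, then *the store is itself a plane hierarchy for $X[U]$*, with one definition per piece. For a leaf, the restriction is explicit. For a composite, the children are the games $Y[K]$, where $Y$ is a child and $K$ is a component of $U\cap V_Y$. Links and seals are inherited, except that a link leaving $U$ becomes the seal $\bot$.

This description is correct because, within an occurrence, an edge that leaves a component of $U$ leaves $U$. Width and height do not increase. Drawings and cyclic orders are inherited by subgraphs.

**Parity games.** Chance positions can be removed by a local replacement inside the rules [9], which does not change the skeleton. After exchanging the players if necessary, the top priority $p$ is even. Let $X[U]^{\downarrow}$ arise from $X[U]$ by replacing every outcome of priority $p$ by $\top$.

**Lemma 6 (parity filter).** Suppose that there are no chance positions and that all priorities are at most the even number $p$. Let $U$ be an assembly of $X$.

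(a) Eve wins $X[U]^{\downarrow}$ from every vertex of every dominion contained in $U$.

(b) If Eve wins $X[U]^{\downarrow}$ from every exit of a child that lies in $U$, then $U$ is a dominion.

A filter call is therefore an instance of the main problem with one priority fewer. We run one copy of the algorithm for each number of priorities. By Prop. 1, each copy passes at most $(wh)^{O(1)}$ times as many definitions to the next copy as it receives. This gives Thm. 3(1); Appendix C.2 has the details.

**MDPs.** In an MDP the filter only has to test whether a winning end component can be reached. Such end components can be located using the case $d=2$ of Thm. 3(1), so no deeper recursion is needed.

**Lemma 7 (Rabin filter).** For plane hierarchies of MDPs with a Rabin objective, there is a filter that runs in time polynomial in $N$ and the size of the store.

By Prop. 1, the store never holds more than $N^{O(1)}$ pieces. Explicit Rabin MDPs can be solved in polynomial time [10]. Together with Lem. 7, this proves Thm. 3(2).

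### 4.3 The Cost of One Crossing

The *swap* is the leaf with two entrances and two exits that leads the first entrance to the second exit, and the second entrance to the first exit. The following is a version of the hardness of hierarchical monotone circuits [5].

**Proposition 2.** There is a finite set of MDP leaves, all plane except the swap, such that almost-sure Büchi is PSPACE-hard for shared string diagrams over these leaves. This holds without trace and with all ports listed explicitly.

## 5 Related Work

*String Diagrams of MDPs and Games.* String diagrams of MDPs were introduced in [2] and analysed through Pareto curves in [3]. The closest work is [1], from which we take the problem, the notions of proper exit set and maximum effect, and the refinement loop. Watanabe [4] solves string diagrams of parity games compositionally, in time exponential in the number of exits. These algorithms apply to arbitrary leaves. Ours needs plane leaves, and in return is polynomial in the shared diagram for any number of exits, provided that the number of priorities is fixed in the two-player case.

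*Hierarchical Graphs.* Lengauer and Wagner [5] proved monotone circuit value and alternating reachability PSPACE-hard for hierarchical inputs. Alur and Yannakakis [7] showed that the number of exits governs the cost of branching-time model checking of hierarchical machines. Göller and Lohrey [6] showed that hierarchical parity games are PSPACE-complete, and obtained better bounds under restrictions that bound the interfaces by a constant. Planarity does not help for every problem. Independent set and vertex cover remain PSPACE-complete for hierarchies with a planar expansion, and Marathe et al. [8] give approximation schemes for level-restricted instances. We know of no earlier polynomial-time algorithm for plane hierarchies with unbounded interfaces, even for monotone circuit value.

*Planar Monotone Computation.* McColl [14] showed that planar monotone circuits cannot simulate a crossing, and Beynon and Buckle [15] characterized the functions that they compute. Explicitly given planar monotone circuits can be evaluated in NC [16, 17]. The idea of reasoning about intervals of boundary inputs comes from this literature, which concerns acyclic circuits without sharing of subdiagrams.

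*Borrowed Techniques.* The term dominion is from [12], and recursion on the top priority is classical [11]. The canonical store and its memoized intersection follow binary decision diagrams [13]. Keeping a linear basis of witnesses, as in the proof of Thm. 2(b), is in the spirit of the rank-based approach [18].

## 6 Conclusion

For plane string diagrams, almost-sure verification can exploit sharing without a cost exponential in the number of exits. This holds for MDPs with Rabin objectives and for stochastic parity games with a fixed number of priorities. We have not tried to optimize the exponents, which are large.

Two questions remain open. We do not know whether the exponent for two-player games must grow with $d$. We also do not know whether it suffices that the monolithic skeleton is planar, without the ports of each definition lying on the boundary of a disc.

## A Omitted Proofs for Sect. 2

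**Proof of Lem. 1.**

(a) A dominion disjoint from $S$ clearly lies in $W(S)$. Conversely, take a strategy that wins almost surely when $S$ is losing. Each finite history compatible with it has positive probability against some strategy of Adam. By prefix independence, the continuation after that history also wins almost surely. So the strategy never leaves $W(S)$.

(b) From a vertex of $K$, Eve follows her strategy for $D'$. If the play enters $D$, she switches to her strategy for $D$. Until then, the play moves along edges within $D'\setminus D$, so it stays in $K$. She wins almost surely by prefix independence. Taking $D=\emptyset$ gives the claim about components. The same switching strategy shows that $D\cup D'$ is a dominion.

(c) Eve follows her strategy for $D$. Plays in $X$ and in $Y$ coincide until an exit of $Y$ is reached, and at that point she has won in $Y$. ∎

## B Omitted Proofs for Sect. 3

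### B.1 Regions and Candidates

**Proof of Lem. 2.** Let $K$ be a component of $D\setminus C(S)$. By Lem. 1(b), $C(S)\cup K$ is a dominion. It is connected and contains $v$. Indeed, if $C(S)=\emptyset$ then $K=D$, and otherwise $K$ has a neighbour in $C(S)$ because $D$ is connected. By maximality of $C(S)$, the set $K$ must meet $S$. ∎

**Proof of Lem. 3.**

(a) The region $C(\bigcup\mathcal K)$ lies in $C(\emptyset)$ and in every $C(J)$ with $J\in\mathcal K$. It is empty, or it is connected and contains $v$. Hence it lies in $Z(\mathcal K)$. The candidate is connected, contains $v$ and avoids $\bigcup\mathcal K$. So the reverse inclusion holds iff the candidate is a dominion.

(b) The candidates $Z(\emptyset)=C(\emptyset)$ and $Z(\{J\})=C(J)$ are dominions, so $|\mathcal K|\ge2$. Put $D=C(\bigcup\mathcal K)$ and use (a) to choose $x\in Z(\mathcal K)\setminus D$.

For $J\in\mathcal K$, the set $D_J=Z(\mathcal K\setminus\{J\})$ is a connected dominion that contains $v$, $x$ and $D$. By Lem. 2, the component of $x$ in $D_J\setminus D$ meets $\bigcup\mathcal K$. Since $D_J$ avoids the other blocks of $\mathcal K$, this component meets $J$.

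The union of these components over $J\in\mathcal K$ is connected, avoids $D$, and meets every block of $\mathcal K$. By (×), $D$ cannot join $v$ to an exit between two of these blocks.

(c) Otherwise $\{J,J'\}$ would be critical, by (a). By (b), an exit outside $S$ between $J$ and $J'$ would then be missing from $C(J\cup J')$, contrary to saturation. ∎

### B.2 Plane MDP Graphs

**Proof of Thm. 2.** A subset of a dominion $D$ that contains all its successors within $D$ is again a dominion. In particular, each $R(S)$ is a connected dominion or empty. It is the largest dominion that avoids $S$ and whose vertices are all reachable from $v$ within it. Hence (1) holds for $R$, and so does the following form of Lem. 2.

> (∗) If $S'\subseteq S$, then every component $K$ of $R(S')\setminus R(S)$ meets $S\setminus S'$.

To see this, note that $R(S)\cup K$ is a dominion by Lem. 1(b). Each vertex of $K$ is reachable from $v$ within this dominion: take a path to it in $R(S')$, and observe that the path stays in $K$ after its last visit, if any, to $R(S)$. By maximality, $K$ meets $S$. It avoids $S'$ because it lies in $R(S')$.

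*Part (a).* Necessity holds because $R(S)$ shrinks as $S$ grows. For sufficiency, put $S=O\setminus T$. For each interval $J$ put $\Lambda_J=R(\emptyset)\setminus R(J)$.

By (∗), each component of $\Lambda_J$ meets $J$. For distinct blocks $J,J'$ of $S$, the sets $\Lambda_J$ and $\Lambda_{J'}$ are disjoint. Otherwise a connected set would join $J$ to $J'$ outside $R(J\cup J')$, which contains $v$ and $T$, contrary to (×). Let
$$A=R(\emptyset)\setminus\bigcup_{J\text{ a block of }S}\Lambda_J .$$
Then $A$ contains $v$ and $T$, and avoids $S$. As an intersection of dominions, it contains all successors of its probabilistic vertices.

For $a\in A$, let $A_a$ be the set of vertices reachable from $a$ within $A$. Say that $A_a$ *touches* a block $J$ if a directed edge leads from $A_a$ into $\Lambda_J$. We use the following observation twice.

> (∗∗) Let each of $J,J'$ be empty or a block. Suppose that a directed path within $R(J\cup J')$ meets $A_a$ and ends in $t\in T\setminus A_a$. Then some touched block $J''\ne J,J'$ is joined to $t$ by a connected set that avoids $A_a\cup\Lambda_J\cup\Lambda_{J'}$.

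Indeed, the vertex $y$ that follows the last visit to $A_a$ is not in $A$. So it lies in $\Lambda_{J''}$ for a touched block $J''\neq J,J'$. The required set is the rest of the path together with the component of $y$ in $\Lambda_{J''}$.

First we show $T\subseteq A_v$. Suppose that $t\in T\setminus A_v$. Let $J$ and $J'$ be the nearest blocks touched by $A_v$ to the left and right of $t$, taking $\emptyset$ where there is none. Apply (∗∗) to a path from $v$ to $t$ in $R(J\cup J')$. By symmetry, assume that $J''$ lies to the left of $t$. Then $J$ is nonempty and lies between $J''$ and $t$. A connected subset of $A_v\cup\Lambda_J$ joins $v$ to $J$, and a disjoint connected set joins $J''$ to $t$. This contradicts (×).

Next we show that each $A_a$ is a dominion or contains an exit. Suppose that $A_a$ touches at most one block $J$, taking $J=\emptyset$ if it touches none. Then $A_a$ contains all its successors within $R(J)$, so it is a dominion.

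Otherwise, take touched blocks $J,J'$ with no touched block between them, and take $t\in T$ between them. A connected subset of $A_a\cup\Lambda_J\cup\Lambda_{J'}$ joins $J$ to $J'$. By (×), a path from $v$ to $t$ in $R(J\cup J')$ meets this subset, and it can only do so in $A_a$. If $t\notin A_a$, then (∗∗) joins $t$ to a block outside the stretch from $J$ to $J'$ while avoiding that subset. This contradicts (×), so $t\in A_a$.

Thus every vertex of $A$ has a path within $A$ to an exit or to a dominion contained in $A$. If Eve always moves along a shortest such path, the play stays in $A$ and arrives almost surely. So $A$ is a dominion, and $T\subseteq A_v\subseteq R(S)$. This proves (a).

*Part (b).* We claim that $R(S)=A$ in the situation above. Otherwise, choose an inclusion-minimal set $\mathcal K$ of blocks for which
$$R(\textstyle\bigcup\mathcal K)\subsetneq R(\emptyset)\cap\bigcap_{J\in\mathcal K}R(J),$$
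and let $x$ lie in the difference. Then $|\mathcal K|\ge2$. By minimality and (∗), $x$ is joined to every $J\in\mathcal K$ by a connected set outside $R(\bigcup\mathcal K)$. But $R(\bigcup\mathcal K)$ is connected and contains $v$ and $T$. This contradicts (×) and proves the claim.

Since the sets $\Lambda_J$ of the blocks are disjoint, the claim shows that for every $b\in R(\emptyset)$,
$$[b\in R(S)]=1+\sum_{J\text{ a block of }S}[b\in\Lambda_J]\pmod 2.\tag{2}$$
Equation (2) also holds trivially for $S=O$, which has at most one block.

Assign to each $b\in B\cap R(\emptyset)$ the vector $s_b=(1,([b\in\Lambda_J])_J)$ over $\mathbb F_2$, where $J$ ranges over all nonempty intervals. The right side of (2) is a linear function of $s_b$. It is nonzero on some $s_b$ iff it is nonzero on some member of a basis of their span.

The summary consists of such a basis, which takes $O(k^4)$ bits, and the sets $R(J\cup J')\cap O$ for all possibly empty intervals $J,J'$, which take $O(k^5)$ bits. Given $S$, repeatedly add to it an exit outside $S$ that is missing from some $R(J\cup J')$, where each of $J,J'$ is empty or a current block. By (1), this does not change $R(S)$. At the end, either $S=O$ or $O\setminus S$ satisfies the condition in (a). In both cases $R(S)\cap O=O\setminus S$, and evaluating (2) on the basis decides whether $R(S)$ meets $B$.

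*The lower bound.* For a family $\mathcal F$ of $\lfloor k/2\rfloor$-element sets of exits, give the entrance one probabilistic successor for each $F\in\mathcal F$, with successor set $F$. The proper exit sets of size $\lfloor k/2\rfloor$ are exactly the members of $\mathcal F$. So the maximum effects determine $\mathcal F$, and there are $2^{\binom{k}{\lfloor k/2\rfloor}}$ such families. ∎

## C Omitted Proofs for Sect. 4

### C.1 Store and Tables

**Proof of Lem. 4.** For two pieces $P,Q$ of one definition, we compute all components of $P\cap Q$ that contain a port. For a leaf this is done directly.

For a composite, we recurse on every pair consisting of a part of $P$ and a part of $Q$ in the same child $Y$. This yields the components of $P\cap Q\cap V_Y$ that contain a port of $Y$. There are at most $w$ of them over all children. The other components meet no link and contain no port of the composite, so they can be ignored. We group the computed components along the links and keep the groups that contain a port.

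With memoization, each pair of stored pieces is treated once. The computation uses scratch space, and only the requested component and its descendants enter the store. ∎

**Proof of Lem. 5.** *Query.* Steps 2 and 4 add to $S$ an exit that is missing from $C(S_0)$ for some $S_0\subseteq S$. In step 4 this follows from Lem. 3(b). The exit is then missing from $C(S)$, so by (1) the region does not change. At most $w$ exits can be added. The answer in step 1 is correct by definition, and the answer in step 3 is correct by Lem. 3(a).

*Compose.* In each child $Y$, the set $U$ is a union of components of $W_Y(S'\cap O_Y)$ that contain ports. So $U$ is an assembly and avoids $S'$. Every round but the last therefore adds a new exit to $S'$.

Let $D$ be the union of the components of $W_X(S)$ that contain a visible vertex. We show that $D\cap S'=\emptyset$ is invariant. It holds initially. For a child $Y$, each component of $D\cap V_Y$ contains a port $q$ of $Y$, and it is a dominion of $Y$ by Lem. 1. By the invariant it avoids $S'$, so it lies in $C_Y(q,S'\cap O_Y)$. Hence $D\subseteq U$. As $D$ is a dominion, the filter cannot return an exit in $D$.

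At termination, $U$ is a dominion that avoids $S$, and each of its components contains a visible vertex. Thus also $U\subseteq D$. ∎

**Proof of Prop. 1.** Processing a leaf solves $O(w^5)$ explicit games and stores one piece for each table entry. Processing a composite makes $O(w^5)$ calls to Compose. Each of them makes $O(w)$ direct filter calls and $O(w^2)$ calls to Query. A table entry is a component of the returned assembly, so it adds at most one further piece.

Each call to Query considers $O(w^3)$ candidates. We compute a candidate by at most $w$ applications of Lem. 4, using that $Z(\mathcal K\cup\{J\})$ is the component of $v$ in $Z(\mathcal K)\cap C(J)$. Every intermediate result is thus a candidate of the same saturated set. The regions $C(J\cup J')$ are table entries, so their descendants are already stored. By Thm. 1, each intersection adds at most $wh$ pieces. Each new piece costs at most one filter call or one explicit game. ∎

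### C.2 Parity Games

**Proof of Lem. 6.**

(a) Eve follows her strategy for the dominion. The play stays in $U$. If it takes an outcome of priority $p$, she wins at once. Otherwise it is also a play of $X$, and she wins it.

(b) Eve alternates between two modes, starting in the local mode.

- *Local mode.* In a child $Y$, she follows a strategy for the dominion $U\cap V_Y$ of $Y$. When the play is at an exit of $Y$, she switches mode.
- *Global mode.* She follows a winning strategy of $X[U]^{\downarrow}$ from that exit. After an outcome of priority $p$, she switches mode.

The outcome that ends a global phase leads to a vertex of $U$, since otherwise it would have become $\bot$ in $X[U]$. So the play never leaves $U$ and never meets $\bot$. If the mode changes infinitely often, then $p$ is emitted infinitely often and Eve wins. Otherwise the play eventually follows a single winning strategy, and she wins by prefix independence. ∎

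**Proof of Thm. 3(1).** We may assume that $d$ is even and $d=O(N)$.

*Removing chance.* We use the reduction of Chatterjee, Jurdziński and Henzinger [9], stated here for the max-parity convention and for chance positions of least priority.

> In a finite turn-based stochastic game with priorities $1,\dots,d$, where $d$ is even and all chance positions have priority 1, replace each chance position $x$ as follows. Adam picks an even $e\in\{0,\dots,d\}$. Eve then either emits $e$ and lets Adam choose a successor of $x$ (allowed if $e>0$), or emits $e+1$ and chooses the successor herself (allowed if $e<d$). Eve wins the original game almost surely from a position iff she wins the new game from it.

We apply this with priority 1 on inner positions and links, treating $\top$, $\bot$ and the exits as absorbing. The replacement takes place inside each rule and keeps the rule acyclic. We then record in each position the largest priority seen since the root of the rule, and emit it at the outcome. The skeletons are unchanged, and $N$ and $w$ grow polynomially.

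*A chain of solvers.* We define solvers $\Sigma_d,\dots,\Sigma_0$, each with its own store. The solver $\Sigma_j$ receives the definitions of a plane hierarchy one at a time, children first, each with a set $S$ of its exits. It answers the main problem for each. Its games have no chance positions, and their priorities lie in one fixed interval of $j$ integers.

For $\Sigma_0$ there are no coloured outcomes. The winner at an entrance is found by evaluating its rule, and is passed up the hierarchy. The winner at an exit of a child is read off from its link, its seal or $S$.

Let $j\ge1$. If the top priority of the interval is odd, $\Sigma_j$ first dualizes every definition. It exchanges Eve with Adam and $\top$ with $\bot$, and adds one to every priority. Parity games are determined [11], so the dual $X^*$ satisfies
$$W_X(S)=V_X\setminus W_{X^*}(O_X\setminus S).$$

The top priority is now even, and $\Sigma_j$ processes each definition as in Sect. 4.1. Whenever a piece $P$ of a definition $Y$ enters its store, it sends the definition of $Y[P]^{\downarrow}$ to $\Sigma_{j-1}$. To filter an assembly $U$ of $X$, it sends the definition of $X[U]^{\downarrow}$. In both cases it takes $S=\emptyset$, and the children of the new definition have already been sent.

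If the answer shows that Eve loses $X[U]^{\downarrow}$ from an exit of a child, the filter returns that exit. Otherwise it confirms $U$. This is correct by Lem. 6, so all solvers are correct by Lem. 5 and induction on $j$.

*Running time.* All definitions sent are plane, with width at most $w$ and height at most $h$. By Prop. 1 there is an absolute constant $c$ such that each definition received by $\Sigma_j$ adds at most $(wh)^c$ pieces to its store and causes at most $(wh)^c$ definitions to be sent to $\Sigma_{j-1}$.

Hence every solver handles at most $N(wh)^{cd}$ definitions and pieces. Each definition costs time polynomial in this number, together with polynomially many explicit parity games. Each of those is solved in time $w^{O(d)}$ by the classical recursive algorithm [11]. The total time is $N^{O(d)}$. ∎

### C.3 MDPs

**Proof of Lem. 7.** Let $U$ be an assembly of $X$. We work in the plane hierarchy for $X[U]$.

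Call a position *safe* if, from it, Eve can make sure that its rule ends in an outcome other than $\bot$, whatever chance does. An almost surely winning strategy visits only safe positions. If an exit of a child has the rule $\bot$ in $X[U]$, the filter returns it. Otherwise the root of every rule is safe, because the vertices that are not exits of children lie in dominions of their children.

For each Rabin pair $(F_j,G_j)$, form a Büchi instance on the same hierarchy. Outcomes coloured in $F_j$ become $\bot$. Of the remaining coloured outcomes, those in $G_j$ get priority 2 and the others get priority 1. For each definition $Y$ of this hierarchy, use Thm. 3(1) with $d=2$ to compute the visible vertices in $W_Y(O_Y)$. Call these vertices *good*, in every occurrence of $Y$. From a good vertex, Eve wins $X[U]$ almost surely.

A *target* is a good vertex, an outcome $\top$, or an exit of $X[U]$. The filter tests whether each exit of a child that lies in $U$ has a path through safe positions to a target. It returns an exit without such a path, and confirms $U$ if there is none.

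The test is ordinary reachability in a hierarchical graph. It takes polynomial time: we compute bottom-up, for each definition, which entrances reach which exits, and which entrances reach $\top$ or a good vertex.

*A returned exit lies in no dominion contained in $U$.* Suppose that Eve wins $X[U]$ almost surely from a vertex $u$. We show that $u$ has a safe path to a target. This is clear if some play compatible with her strategy is finite.

Otherwise we use the end component theorem [10]: under any strategy in a finite MDP, the positions and edges used infinitely often almost surely form an *end component*, a strongly connected subgraph that contains all outgoing edges of its chance positions. So $u$ has a safe path to an end component that, for some $j$, has a colour of $G_j$ and no colour of $F_j$.

Let $\alpha$ be the deepest occurrence that contains all vertices and links of this end component. The end component contains no exit of $\alpha$, since a play can only continue from such an exit along a link outside $\alpha$. It contains a visible vertex of $\alpha$, because either $\alpha$ is a leaf or the end component uses a link introduced by $\alpha$. By staying in the end component, Eve wins the $j$-th Büchi instance almost surely from that vertex. So the vertex is good.

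*A confirmed assembly is a dominion.* Apply the preceding argument inside the children of $X[U]$. It shows that every vertex of $U$ has a safe path to a target or to an exit of a child. Since the test succeeded, every vertex has a safe path to a target, and hence so does every safe position.

All successors of a safe chance position are safe. If Eve always moves along a shortest safe path to a target, she therefore reaches one almost surely, and from there she wins within $U$. ∎

### C.4 Hardness

**Proof of Prop. 2.** Besides the swap, take the following plane leaves, where $m\to n$ indicates $m$ entrances and $n$ exits:

- a wire $1\to1$, a merge $2\to1$ and an unused exit $0\to1$;
- a choice of Eve, $\mathsf{or}\colon1\to2$, and a fair coin, $\mathsf{and}\colon1\to2$;
- a Büchi loop $\mathsf{true}\colon1\to0$ and a non-Büchi loop $\mathsf{false}\colon1\to0$.

Read a monotone circuit with $m$ outputs and $n$ inputs from the outputs towards the inputs. It becomes a diagram $m\to n$ of polynomial size, in which merges implement fan-out and swaps reorder wires. An entrance is almost surely winning iff the corresponding output is true, where the forbidden exits are the false inputs.

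Let $Q_1x_1\cdots Q_nx_n\,\varphi$ be a quantified Boolean formula with $\varphi$ in negation normal form. Let $\mathbb D_n\colon1\to2n$ be the diagram of $\varphi$, with one exit for each literal. For $j=n,\dots,1$ define
$$\mathbb D_{j-1}=\mathsf q_j\,;(\mathbb D_j\oplus\mathbb D_j)\,;\mathbb K_j .$$
Here $\mathsf q_j$ is $\mathsf{or}$ if $Q_j=\exists$ and $\mathsf{and}$ otherwise. The circuit $\mathbb K_j\colon4j\to2j-2$ merges the two copies of each literal over $x_1,\dots,x_{j-1}$. It sets $(x_j,\neg x_j)$ to $(\mathsf{true},\mathsf{false})$ in the first copy of $\mathbb D_j$, and to $(\mathsf{false},\mathsf{true})$ in the second.

By downward induction, $\mathbb D_j$ evaluates $Q_{j+1}x_{j+1}\cdots Q_nx_n\,\varphi$ under every assignment to $x_1,\dots,x_j$. So the entrance of $\mathbb D_0$ is almost surely winning iff the formula is true. With sharing, $\mathbb D_0$ has polynomially many distinct subterms, each with polynomially many ports. ∎
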